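\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{{\sf T}}
\newcommand{\X}{{\cal X}}
\newcommand{\F}{{\cal F}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{{\rm e}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\title{Weak serial correlation can make least squares estimators in the adaptive Wynn algorithm inconsistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freise, Gaffke, and Schwabe \cite{FGS} proved strong consistency of least squares estimators in the adaptive Wynn algorithm, assuming saturated identifiability and martingale difference errors. We show that their theorem does not extend to Gaussian moving averages of finite order, even with arbitrarily small correlations. Let the algorithm employ the least squares estimators. Under smoothness and nondegeneracy conditions, and for small, slowly varying moving average coefficients, all limit points of the estimators are displaced by approximately the lag-one autocovariance times an explicit vector. This vector is nonzero in an exponential decay model on three design points. It vanishes if the locally D-optimal design is saturated, but consistency can fail then as well. For exponential decay on an interval, with positive probability the estimators have no limit at all, provided that the coefficients vary slowly, the lag-one autocovariance is near a fixed value above an explicit threshold, and the error variance is large. In a quadratic model every nontrivial moving average of order one destroys strong consistency. Employing the estimates with a delay that tends to infinity restores consistency, and if the vector is nonzero then no fixed delay does so for all orders.
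\end{abstract}

\section{Introduction}
The adaptive Wynn algorithm transfers the D-optimal design algorithm of Wynn \cite{Wynn} to nonlinear regression by inserting a current parameter estimate at each step. Pronzato \cite{Pronzato} studied it for finite experimental regions. For compact regions, Freise, Gaffke, and Schwabe \cite[Theorem 3.1]{FGS} proved that the least squares estimators are strongly consistent under `saturated identifiability', whichever estimates are inserted. In these papers, and in the related papers \cite{FGS-GLM,FGS-p}, the errors are independent or form a martingale difference sequence.

For a design fixed in advance such an assumption is not needed, since least squares estimators remain consistent under weakly dependent stationary errors, see Hannan \cite{Hannan}. One might expect the same of the adaptive Wynn algorithm, because the $n$th observation moves the estimate only by an amount of order $1/n$. We show that this is false. The algorithm keeps the competing local maxima of the variance function level to within that same order. So the latest errors keep influencing which maximum is chosen, and the design points can stay correlated with their own errors forever.

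Consider a mean response $\mu(x,\theta)$, $x\in\X$, $\theta\in\Theta$, with true parameter point $\tb$. The following condition is assumed throughout.
\begin{itemize}
\item[(B)] $\X$ is a compact metric space, $\Theta\subseteq\mathbb{R}^p$ is compact, $p\ge2$, and $\tb\in{\rm int}(\Theta)$. The functions $\mu(x,\theta)$ and $f_\theta(x)\in\mathbb{R}^p$ are continuous on $\X\times\Theta$, and each $f_\theta(\X)$ spans $\mathbb{R}^p$. On $\X\times{\rm int}(\Theta)$ one has $f_\theta(x)=\nabla\mu(x,\theta)$, and the Hessian $\nabla^2\mu$ exists and is continuous.
\end{itemize}
Here $\nabla$ always refers to $\theta$. For a probability measure $\xi$ on $\X$ put
\[
M(\xi,\theta)=\int f_\theta f_\theta^\T\,{\rm d}\xi,\qquad
d(x,\xi,\theta)=f_\theta^\T(x)\,M^{-1}(\xi,\theta)\,f_\theta(x).
\]
Given design points $X_i$ and responses $Y_i=\mu(X_i,\tb)+e_i$, let $\xi_n$ be the empirical measure of $X_1,\ldots,X_n$. The least squares estimator $\hth_n$ minimizes $S_n(\theta)=\sum_{i\le n}(Y_i-\mu(X_i,\theta))^2$ over $\Theta$.

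\medskip\noindent
\underline{Adaptive Wynn algorithm.}
\begin{itemize}
\item[(o)] Start from fixed points $X_1,\ldots,X_{n_{\rm st}}$ for which all matrices $M(\xi_{n_{\rm st}},\theta)$, $\theta\in\Theta$, are nonsingular.
\item[(i)] For $n\ge n_{\rm st}$ compute an estimate $\theta_n\in\Theta$ from the first $n$ observations, and take the next observation at a maximizer $X_{n+1}$ of $d(\cdot,\xi_n,\theta_n)$.
\end{itemize}
Ties in (i) are broken by any fixed measurable function of $(\xi_n,\theta_n)$, and $\hth_n$ is any fixed measurable selection. We say that the algorithm has \emph{delay} $\tau\ge0$ if $\theta_n=\hth_{n-\tau}$ for all large $n$. The usual algorithm has delay $0$.

We use the condition of saturated identifiability from \cite{Pronzato,FGS} and a regularity condition at $\tb$.
\begin{itemize}
\item[(SI)] If $\mu(\cdot,\theta)$ and $\mu(\cdot,\theta')$ agree at $p$ distinct points, then $\theta=\theta'$.
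\item[(R)] The values of $f_{\tb}$ at any $p$ distinct points are linearly independent. There is a locally D-optimal design $\xi^*$ at $\tb$, with support points $z_1,\ldots,z_m$ and positive weights $w=(w_1,\ldots,w_m)^\T$, such that $d(x,\xi^*,\tb)<p$ off the support. With $f_j=f_{\tb}(z_j)$, the matrices $f_jf_j^\T$ are linearly independent.
\end{itemize}
Write $M_*=M(\xi^*,\tb)$. Let $G$ be the $m\times p$ matrix with rows $\nabla^\T d(z_j,\xi^*,\tb)$, and define
\begin{equation}\label{beta}
L=M_*^{-1}[f_1,\ldots,f_m],\qquad K=\bigl((f_j^\T M_*^{-1}f_k)^2\bigr)_{j,k},\qquad \beta=LK^{-1}GLw .
\end{equation}
The matrix $K$ is the Gram matrix of the $M_*^{-1/2}f_jf_j^\T M_*^{-1/2}$, so it is positive definite. Implicit differentiation of the equations $d(z_j,\xi,\theta)=p$ shows that $K^{-1}G$ is the Jacobian of the optimal weights on the fixed support $z_1,\ldots,z_m$.

Let $\eps_n$, $n\in\mathbb{Z}$, be independent standard normal variables with natural filtration $\F_n$. A sequence is predictable if its $n$th term is $\F_{n-1}$-measurable. Our main error model is
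\begin{equation}\label{MA}
e_n=\sigma\eps_n+\alpha Z_n,\qquad Z_n=\sum_{k=1}^q c_k\eps_{n-k},\qquad c_1=1,\quad |c_k|\le1,
\end{equation}
with $\sigma,\alpha>0$. We call $(c_1,\ldots,c_q)$ the kernel and, putting $c_{q+1}=0$, measure its roughness by
\[
\omega=\Bigl(\sum_{k=1}^q(c_{k+1}-c_k)^2\Bigr)^{1/2}.
\]
For instance, $c_k=1-(k-1)/q$ gives $\omega=q^{-1/2}$. For a fixed kernel the lag-one autocovariance is $\alpha\sigma+O(\alpha^2)$, and the sum of the absolute autocorrelations over all positive lags tends to zero with $\alpha/\sigma$.

Under (SI) and (R), for any fixed delay and for small $\omega$ and $\alpha$, Theorem \ref{bias} places all limit points of $\hth_n$ near $\tb+\alpha\sigma\beta$. When $\beta\ne0$, Theorem \ref{delay} determines which nondecreasing delays restore consistency. If $\xi^*$ is saturated ($m=p$), then $G=0$ and $\beta=0$. Theorem \ref{cycle} shows that at high noise levels the algorithm can nevertheless fail, now through an instability in the interplay of estimates and support points. Theorem \ref{lagone} gives a model in which any nonzero correlation at lag one alone suffices.

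It is classical in system identification that feedback combined with correlated noise can bias least squares, see Forssell and Ljung \cite{FL}. There a controller feeds the latest outputs back with a gain of order one. Here the feedback passes through an estimator with vanishing gain, and the task is to show that an effect survives and to compute it. The inconsistency example of Lai and Wei \cite{LW} is of another kind, with independent errors and a degenerating design. Close tracking of an estimated target by a discontinuous allocation rule is known from Hu, Zhang, and He \cite{HZH}, for independent responses. Averaging by partial summation and comparison with a differential equation are standard tools of stochastic approximation, see \cite{KY}.

Section 2 contains the auxiliary results and Section 3 the theorems.

\section{Auxiliary results}
We quote three facts. The first two hold for every path of the algorithm, with constants that do not depend on the path. They are Lemma 2.3 and Step 2 of the proof of Theorem 3.1 in \cite{FGS}. The third is Lemma 3.1(c) of \cite{FGS-GLM}, a consequence of the martingale strong law applied on finite nets.
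\begin{itemize}
\item[(P1)] There are $n_0$ and $\pi_0,d_0>0$ such that each $\xi_n$, $n\ge n_0$, gives mass at least $\pi_0$ to each of $p$ sets with mutual distances at least $d_0$.
\item[(P2)] Under (SI), for every $r>0$ there is $c(r)>0$ such that $\int(\mu(x,\theta)-\mu(x,\tb))^2\,{\rm d}\xi_n\ge c(r)$ whenever $n\ge n_0$ and $\|\theta-\tb\|\ge r$.
\item[(P3)] If $X_n$ is predictable, $\Theta'$ is compact, and $h$ is continuous on $\X\times\Theta'$, then $\sup_{\theta\in\Theta'}|\frac1n\sum_{i\le n}h(X_i,\theta)\eps_i|\to0$ a.s.
\end{itemize}

Condition (R) is assumed in this section, and $\alpha>0$ is sufficiently small. The letter $\eta$ stands for a nonrandom positive function of $\alpha$ which tends to zero with $\alpha$ and may change from line to line. Like the constants in $O(\alpha)$ and $O(\eta)$, it may depend on quantities held fixed as $\alpha\to0$, such as the kernel. Bounds of this type are meant to hold \emph{eventually}, that is, beyond an index depending on $\alpha$ and on the path. Hence they absorb all terms that tend to zero as $n\to\infty$.

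Fix disjoint closed neighborhoods $U_j$ of the points $z_j$, and let $u_n\in\mathbb{R}^m$ have components $u_{n,j}=1(X_n\in U_j)$.

\begin{lemma}\label{design}
On every path with $\limsup\|\theta_n-\tb\|\le\alpha$, eventually $X_n$ lies within $\eta$ of $\{z_1,\ldots,z_m\}$, and
\[
\frac1n\sum_{i\le n}u_i=w+O(\eta),\qquad M(\xi_n,\tb)=M_*+O(\eta).
\]
\end{lemma}

\begin{proof}
By (P1) and the Cauchy--Binet formula, $\det M(\xi_n,\tb)$ is at least $\pi_0^p$ times the minimum of $\det^2[f_{\tb}(x_1),\ldots,f_{\tb}(x_p)]$ over all $d_0$-separated $p$-tuples. This minimum is positive by (R). So $M^{-1}(\xi_n,\theta)$ is uniformly bounded for $n\ge n_0$ and $\theta$ near $\tb$, and eventually $\sup_x|d(x,\xi_n,\theta_n)-d(x,\xi_n,\tb)|\le\eta$.

Put $h_n=\log\det M_*-\log\det M(\xi_n,\tb)\ge0$ and $d_n=d(X_{n+1},\xi_n,\tb)$. Concavity gives
\[
h_n\le{\rm tr}\bigl(M^{-1}(\xi_n,\tb)M_*\bigr)-p\le d_n-p+\eta .
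\]
Therefore
\[
h_{n+1}=h_n-\log\Bigl(1+\frac{d_n}n\Bigr)+p\log\Bigl(1+\frac1n\Bigr)\le h_n-\frac{h_n-\eta}{n}+O(n^{-2}),
\]
and $\limsup h_n\le\eta$. By the Kiefer--Wolfowitz equivalence theorem and (R), $\xi^*$ is the only D-optimal probability measure at $\tb$. Weak compactness now yields the two displayed assertions. Finally, $d(X_{n+1},\xi_n,\theta_n)\ge p$ implies $d(X_{n+1},\xi^*,\tb)\ge p-\eta$, which by (R) forces $X_{n+1}$ close to the support.
\end{proof}

Let $\one$ be the vector of ones. Note that $Kw=p\one$, and that $w^\T G=0$ because $\sum_jw_jd(z_j,\xi^*,\theta)=p$ for all $\theta$ near $\tb$. On $\mathbb{R}^m$ we use the inner product $\langle a,b\rangle=a^\T Kb$ and its norm. The competition between the local maxima is described by the vectors $s_n,D_n\in\mathbb{R}^m$ given by
\begin{equation}\label{scores}
s_{n,j}=n\Bigl(\max_{x\in U_j}d(x,\xi_n,\hth_n)-p\Bigr),\qquad D_n=K^{-1}(I-\one w^\T)\,s_n .
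\end{equation}
Fix a compact ball $\Theta_0\subseteq{\rm int}(\Theta)$ centered at $\tb$.

\begin{lemma}\label{incr}
Let the algorithm have delay $\tau$. On every path with
\begin{equation}\label{hyp}
\limsup\|\hth_n-\tb\|\le\alpha,\qquad
\limsup\ \sup_{\theta\in\Theta_0}\Bigl\|\frac1n\sum_{i\le n}e_i\nabla^2\mu(X_i,\theta)\Bigr\|\le\alpha,
\end{equation}
one has eventually
\begin{align}
n(\hth_n-\hth_{n-1})&=Lu_ne_n+O\bigl(\eta(1+|e_n|)\bigr),\label{dtheta}\\
D_n-D_{n-1}&=w-u_n+K^{-1}(I-\one w^\T)\,G_n\,n(\hth_n-\hth_{n-1})+O(\eta),\label{dD}\\
\langle u_n-w,D_{n-1}\rangle&\ge c\|D_{n-1}\|-C\sum_{k=1}^{\tau}(1+|e_{n-k}|).\label{restore}
\end{align}
Here $c,C>0$ depend only on the model and $\tb$, and $G_n=G+O(\eta)$. More precisely, row $j$ of $G_n$ is a convex combination of vectors $\nabla^\T d(x,\xi_n,\theta)$, where $\theta$ lies between $\hth_{n-1}$ and $\hth_n$ and $x$ attains the maximum in $s_{n-1,j}$ or in $s_{n,j}$.
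\end{lemma}

\begin{proof}
By (\ref{hyp}) and Lemma \ref{design}, $\nabla^2S_n/(2n)=M_*+O(\eta)$ on the segment joining $\hth_{n-1}$ and $\hth_n$. Moreover $\nabla S_n(\hth_n)=0$ and
\[
\nabla S_n(\hth_{n-1})=-2\bigl(Y_n-\mu(X_n,\hth_{n-1})\bigr)f_{\hth_{n-1}}(X_n).
\]
This proves (\ref{dtheta}).

The function $d(\cdot,\xi_n,\hth_n)$ is uniformly within $\eta$ of $d(\cdot,\xi^*,\tb)$. So its maximizers on $U_j$ lie within $\eta$ of $z_j$. For $\theta=\hth_{n-1}$ and $x$ within $\eta$ of $z_j$, the formula for the inverse of a rank-one update gives
\begin{align*}
&n\,d(x,\xi_n,\theta)-(n-1)\,d(x,\xi_{n-1},\theta)\\
&\quad=2d(x,\xi_{n-1},\theta)-\bigl(f_\theta^\T(x)M^{-1}(\xi_{n-1},\theta)f_\theta(X_n)\bigr)^2+O(1/n)\\
&\quad=2p-(Ku_n)_j+O(\eta).
\end{align*}
Passing from $\hth_{n-1}$ to $\hth_n$ adds $\nabla^\T d(x,\xi_n,\theta')\,n(\hth_n-\hth_{n-1})$, with $\theta'$ on the segment. The increment of a maximum lies between the increments of the function at an old and at a new maximizer. Hence
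\[
s_n-s_{n-1}=K(w-u_n)+G_n\,n(\hth_n-\hth_{n-1})+O(\eta)
\]
with $G_n$ as described. Since $w^\T K(w-u_n)=0$, we obtain (\ref{dD}).

Replacing $\hth_{n-1}$ by $\theta_{n-1}$ changes $s_{n-1}$ by at most a constant times $n\|\hth_{n-1}-\theta_{n-1}\|$, which is bounded by means of (\ref{dtheta}). After this replacement $u_n$ marks a largest component. Since $KD_{n-1}=s_{n-1}-(w^\T s_{n-1})\one$, it follows that
\[
u_n^\T KD_{n-1}\ge\max_j(KD_{n-1})_j-C\sum_{k=1}^\tau(1+|e_{n-k}|).
\]
As $w^\T KD_{n-1}=0$ and all $w_j$ are positive, the maximum is at least $c\|D_{n-1}\|$. This is (\ref{restore}).
\end{proof}

From now on let $l=q+\tau$ and $H_n=1+|\eps_n|+\ldots+|\eps_{n-l}|$.

\begin{lemma}\label{apriori}
Assume (SI) and delay $\tau$. Let $e_n=\sigma\eps_n+\nu_n$, where $\nu_n$ is predictable and $|\nu_n|\le\alpha H_n$. Then, almost surely, the conclusions of Lemmas \ref{design} and \ref{incr} hold, and
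\begin{equation}\label{linear}
\hth_n-\tb=\frac1n\sum_{i\le n}Lu_i\nu_i+O(\alpha\eta)=O(\alpha).
\end{equation}
Neither $\eta$ nor the constants depend on $\sigma$.
\end{lemma}

\begin{proof}
By (P3) and the strong law for $H_n$, averages $\frac1n\sum_{i\le n}h(X_i,\theta)e_i$ with continuous $h$ are eventually $O(\alpha)$, uniformly on compact sets of $\theta$ and with a constant free of $\sigma$. Thus $S_n(\hth_n)\le S_n(\tb)$ gives $\int(\mu(x,\hth_n)-\mu(x,\tb))^2\,{\rm d}\xi_n=O(\alpha)$. Together with (P2) this shows that (\ref{hyp}) holds with $\eta$ in place of $\alpha$. So both lemmas apply.

The normal equations and the mean value theorem give
\[
\bigl(M_*+O(\eta)\bigr)(\hth_n-\tb)=\frac1n\sum_{i\le n}f_{\hth_n}(X_i)(\sigma\eps_i+\nu_i).
\]
The part containing $\sigma\eps_i$ tends to zero by (P3). Apart from a fixed finite set of indices $i$, one has $M_*^{-1}f_{\hth_n}(X_i)=Lu_i+O(\eta)$. This yields (\ref{linear}).
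\end{proof}

For the errors (\ref{MA}) it remains to find the average of $u_nZ_n$. We write $a_n\simeq b_n$ if $\sum_{i\le n}(a_i-b_i)=o(n)$ a.s. We write $a_n\lesssim b_n$ if eventually $a_n\le b_n'$ for some $b_n'\simeq b_n$. A sequence $V_n$ is called \emph{slow} if, almost surely, it is bounded and $\sum_{i\le n}i\|V_i-V_{i-1}\|=O(n)$. Three rules will be used.
\begin{itemize}
\item[(A1)] If $V_n$ grows at most like a power of $\log n$, then $V_n\simeq V_{n-1}$.
\item[(A2)] If in addition $V_n$ is $\F_{n-j}$-measurable and $\varphi$ has polynomial growth, then $V_n\,\varphi(\eps_{n-j+1},\ldots,\eps_n)\simeq V_n\,{\rm E}\varphi(\eps_1,\ldots,\eps_j)$.
\item[(A3)] If $V_n$ is slow and $a_n\simeq0$, then $V_na_n\simeq0$.
\end{itemize}
Rule (A1) is obvious, and (A3) follows by partial summation. For (A2), truncate $V_n$ at $n^{1/4}$ and apply the martingale strong law along each residue class modulo $j$.

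\begin{lemma}\label{average}
Suppose that, almost surely, eventually
\begin{gather}
D_n-D_{n-1}=w-u_n+B_nu_n\eps_n+r_n,\qquad \|r_n\|\le\eta H_n,\label{rec}\\
\langle u_n-w,D_{n-1}\rangle\ge c\|D_{n-1}\|-E_n,\qquad
E_n=C_0\sum_{k=1}^\tau(1+|\eps_{n-k}|)+\eta H_n.\label{drift}
\end{gather}
Let the matrices $B_n$ be predictable, slow, and eventually bounded by a constant free of $\alpha$. Then $u_n\simeq w+r_n$, and
\[
u_nZ_n\simeq B_nw+R_n\quad\mbox{with}\quad \|R_n\|\lesssim C_1\,\omega\,(1+\|B_n\|^4)+\eta .
\]
The constant $C_1$ depends only on $K$, $w$, $c$, $C_0$, and $\tau$, and not on the kernel.
\end{lemma}

\begin{proof}
\underline{Step 1: $\|D_n\|=O(\log^2n)$ a.s.}
Let $\zeta_i=\langle D_{i-1},B_iu_i\rangle/\|D_{i-1}\|$, with $0/0=0$. This sequence is predictable. After a truncation affecting only finitely many terms, it is bounded by a constant. The sub-Gaussian tail bound and the Borel--Cantelli lemma show that, almost surely, $\max_{i\le n}H_i=O(\sqrt{\log n})$ and
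\[
\sum_{i=k+1}^n\bigl(\zeta_i\eps_i+\eta(H_i-{\rm E}H_i)\bigr)=O\bigl(\sqrt{(n-k)\log n}\,\bigr)\quad\mbox{uniformly in }k<n.
\]
Let (\ref{rec}) and (\ref{drift}) hold from index $n_1$ on, and let $n$ be large. We use
\begin{equation}\label{norm}
\|x+h\|\le\|x\|+\frac{\langle x,h\rangle}{\|x\|}+\frac{\|h\|^2}{2\|x\|}.
\end{equation}
For $n_1<i\le n$ with $\|D_{i-1}\|>\log^2n$ it gives $\|D_i\|-\|D_{i-1}\|\le-c/2+\zeta_i\eps_i+\eta H_i$. We may assume $\eta\,{\rm E}H_1\le c/4$. Let $k$ be the last index in $[n_1,n]$ with $\|D_k\|\le\log^2n$. If $k<n$, the increment at $i=k+1$ is $O(\sqrt{\log n})$, and the later increments up to $n$ have a sum of at most $O(\log n)$. This proves the claim.

\smallskip\noindent
\underline{Step 2: $\|D_n\|^2\lesssim C(1+\|B_n\|^4)$, with $C$ free of the kernel.}
Put $x_n=\|D_{n-1}\|$ and $\Delta_n=\|D_n-D_{n-1}\|$. Taylor's formula for the cubed norm gives
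\[
\tfrac13(x_{n+1}^3-x_n^3)\le-cx_n^2+x_nE_n+x_n^2\zeta_n\eps_n+\eta H_nx_n^2+x_n\Delta_n^2+\tfrac13\Delta_n^3 .
\]
By Step 1, (A1), and (A2), the left side and $x_n^2\zeta_n\eps_n$ are $\simeq0$. Since $x_n(E_n+\Delta_n^2)\le cx_n^2/2+(E_n^2+\Delta_n^4)/c$, another use of (A2) yields
\[
\tfrac c2\,x_n^2\lesssim\eta H_nx_n^2+C(1+\|B_n\|^4)+\eta .
\]
Finally, by (A2) and (A1),
\[
H_nx_n^2\le2H_n\|D_{n-l-1}\|^2+2H_n\|D_{n-1}-D_{n-l-1}\|^2\lesssim C'(x_n^2+1),
\]
where $C'$ does not depend on $\alpha$. For small $\alpha$ the term $\eta C'x_n^2$ is absorbed on the left. The claim follows because $\|D_n\|^2\simeq x_n^2$.

\smallskip\noindent
\underline{Step 3: partial summation.}
From (\ref{rec}), (A1), and (A2) we get $u_n\simeq w+r_n$, and then $B_nu_n\simeq B_nw+B_nr_n$ by (A3). Write $Z_{n+1}-Z_n=\eps_n+V_n$, where $V_n=\sum_{k=1}^q(c_{k+1}-c_k)\eps_{n-k}$, so that $V_n^2\simeq\omega^2$. Then
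\[
0\simeq D_nZ_{n+1}-D_{n-1}Z_n=(D_n-D_{n-1})Z_n+D_n\eps_n+D_nV_n .
\]
By (\ref{rec}) and (A2),
\[
(D_n-D_{n-1})Z_n\simeq-u_nZ_n+r_nZ_n,\qquad D_n\eps_n\simeq B_nu_n+r_n\eps_n .
\]
So $u_nZ_n\simeq B_nw+R_n$ with $R_n=D_nV_n+r_n(Z_n+\eps_n)+B_nr_n$. The bound on $R_n$ follows from $2\|D_nV_n\|\le\omega\|D_n\|^2+V_n^2/\omega$ and Step 2.
\end{proof}

\section{Inconsistency of least squares estimators}
We begin with the formula for the bias.

\begin{theorem}\label{bias}
Assume (SI) and (R). Let the algorithm have delay $\tau\ge0$, and let the errors be given by (\ref{MA}) with a fixed $\sigma>0$. There is a constant $C$, depending only on the model, $\tb$, $\sigma$, and $\tau$, with the following property. For every kernel there is $\alpha_0>0$ such that for $0<\alpha\le\alpha_0$
\[
\limsup_{n\to\infty}\bigl\|\hth_n-\tb-\alpha\sigma\beta\bigr\|\le C\omega\alpha\quad\mbox{a.s.}
\]
In particular, if $\beta\neq0$ and $\omega\le\sigma\|\beta\|/(2C)$, then
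\[
\liminf_{n\to\infty}\|\hth_n-\tb\|\ge\tfrac12\,\alpha\sigma\|\beta\|>0\quad\mbox{a.s.}
\]
\end{theorem}

\begin{proof}
Lemma \ref{apriori} applies with $\nu_n=\alpha Z_n$. Since $w^\T G=0$, relations (\ref{dtheta})--(\ref{restore}) give (\ref{rec}) and (\ref{drift}), with the constant matrix $B_n=\sigma K^{-1}GL$ and with $C_0$ free of the kernel. By Lemma \ref{average},
\[
\limsup\Bigl\|\frac1n\sum_{i\le n}u_iZ_i-\sigma K^{-1}GLw\Bigr\|\le C\omega+\eta .
\]
Insert this into (\ref{linear}), and choose $\alpha_0$ so small that the terms containing $\eta$ total at most $\omega\alpha$.
\end{proof}

\noindent
\underline{Example.} Let $\mu(x,\theta)=\vartheta_1\exp(-\vartheta_2x)$, where $\theta=(\vartheta_1,\vartheta_2)^\T$ and $\Theta\subseteq(0,\infty)^2$. Let $\X=\{0,1,2\}$ and $\tb=(1,\log2)^\T$. Taking logarithms shows (SI). For the weights $w=(31,16,16)^\T/63$ one finds
\[
M_*^{-1}=\begin{pmatrix}2&3/2\\3/2&9\end{pmatrix},\quad
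L=\frac18\begin{pmatrix}16&2&-2\\12&-30&-33\end{pmatrix},\quad
K^{-1}G=\frac{32}{1323}\begin{pmatrix}0&1\\0&325\\0&-326\end{pmatrix}.
\]
The variance function equals $2$ at all three points, and the three gradients are pairwise linearly independent. So (R) holds, and
\[
\beta=-\frac{53}{42\cdot1323}\,(5272,\ 4080)^\T\approx(-5.03,\ -3.89)^\T .
\]
At every noise level, weak correlation of the kind in Theorem \ref{bias} therefore makes the algorithm underestimate both parameters permanently.

\medskip
The next result shows that the failure is caused by the prompt use of the data.

\begin{theorem}\label{delay}
Assume (SI), and let $\theta_n=\hth_{n-\tau_n}$ with nonrandom nondecreasing integers $0\le\tau_n\le n-n_{\rm st}$. If $\tau_n\to\infty$, then $\hth_n\to\tb$ a.s.\ whenever the errors are a moving average $e_n=\sum_{k=0}^qa_k\eps_{n-k}$ of finite order. If (R) holds and $\beta\neq0$, then $\tau_n\to\infty$ is also necessary for this conclusion.
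\end{theorem}

\begin{proof}
The point $X_n$ is a function of the estimates $\theta_i$, $i<n$. If $\tau_n\to\infty$, it is therefore $\F_{n-q-1}$-measurable for all large $n$. After a shift of the index, (P3) applies to each of the sums $\sum_ih(X_i,\theta)\eps_{i-k}$, $0\le k\le q$. So $S_n(\hth_n)\le S_n(\tb)$ implies $\int(\mu(x,\hth_n)-\mu(x,\tb))^2\,{\rm d}\xi_n\to0$ a.s., and (P2) gives consistency. A bounded sequence $\tau_n$ is eventually constant, and then Theorem \ref{bias} provides errors for which consistency fails.
\end{proof}

\noindent
\underline{Remark.} If both $\tau_n$ and $n-\tau_n$ tend to infinity, the employed estimates are consistent too. Under (R), Lemma \ref{design} then gives $M(\xi_n,\tb)\to M_*$ a.s. So the delayed algorithm is still asymptotically D-optimal.

\medskip
For exponential decay on an interval the locally D-optimal designs are saturated, see \cite[Example 2]{FGS-p}, and so $\beta=0$. However, once the accumulated design points lag behind the currently optimal ones, the allocation reacts to the latest errors again. The resulting bias is approximately proportional to the lag, and it can amplify the lag. Put
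\[
\lambda_*=\frac{2\ee^2-1}{\ee^2(\ee^2-1)}\approx0.292 .
\]

\begin{theorem}\label{cycle}
Let $\mu(x,\theta)=\vartheta_1\exp(-\vartheta_2x)$, $\Theta\subseteq(0,\infty)^2$, and $\X=[0,x_{\max}]$ with $x_{\max}>1/\overline{\vartheta}_2$. Let the algorithm have delay $0$, and let $\lambda>\lambda_*\overline{\vartheta}_1^{\,2}$. There is $\omega_0>0$ such that, for every kernel with $\omega\le\omega_0$ and all sufficiently large $\sigma$ (depending on the kernel), the errors
\[
e_n=\sigma\eps_n+(\lambda/\sigma)Z_n
\]
lead to \ $\mathbb{P}\bigl(\mbox{the sequence $\hth_n$ has no limit}\bigr)>0$.
\end{theorem}

As $\sigma\to\infty$, the lag-one autocovariance of these errors tends to $\lambda$, while their autocorrelations are $O(\sigma^{-2})$.

\begin{proof}
By rescaling $x$ and the responses we may assume $\tb=(1,1)^\T$. For the design $\xi^*$ with equal weights at $z_1=0$ and $z_2=1$,
\[
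d(x,\xi^*,\tb)=2\ee^{-2x}\bigl((1-x)^2+\ee^2x^2\bigr).
\]
The function $\ee^{2x}-(1-x)^2-\ee^2x^2$ has a zero with positive slope at $0$ and a double zero at $1$. Its third derivative is positive, so it has no further zeros, counting multiplicities. Hence (R) holds, as does (SI). We have $K=4I$, and the second row of $L$ is $a^\T=(2,-2\ee)$. Put $\kappa=\ee^2/(\ee^2-1)$, so that $1<\kappa<2$.

We consider a larger class of experiments. In the definition of the errors, replace each $\eps_n$ by $\eps_n+\gamma\chi_n/\sigma^2$. Here $\chi_n\in\{0,1\}$ is a predictable switch with $\chi_n=0$ for $n\le n_{\rm st}$, and $\gamma>0$ will be chosen depending only on $\lambda$. For large $\sigma$, Lemma \ref{apriori} applies with
\[
\alpha=(\lambda+\gamma+1)/\sigma,\qquad \sigma\nu_n=\lambda Z_n+\gamma\chi_n+O(\eta).
\]
Thus $\eta\to0$ as $\sigma\to\infty$, with $\lambda$, $\gamma$, and the kernel fixed. Define
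\[
P_n=\frac\sigma n\sum_{i\le n}a^\T u_i\nu_i,\qquad
W_n=\frac{2\sigma}n\sum_{i\le n}u_{i,2}(X_i-1),\qquad A_n=P_n+W_n .
\]
Up to small errors, $P_n/\sigma$ is the error in the estimate of $\vartheta_2$, $W_n/\sigma$ is the mean displacement of the design points near $1$, and $A_n/\sigma$ is the lag mentioned above. The proof has three steps.

\smallskip\noindent
\underline{Step 1.} We show that $P_n$ and $W_n$ are slow, with increments tending to zero, and that
\begin{align}
n(P_n-P_{n-1})&\simeq-P_{n-1}+\lambda\ee^2A_{n-1}+\gamma\chi_na^\T u_n+R_n,\label{P}\\
n(W_n-W_{n-1})&\simeq-\kappa A_{n-1}+R_n',\label{W}
\end{align}
where $|R_n|\lesssim C_2\,\omega(1+A_{n-1}^4)+\eta$ and $|R'_n|\lesssim\eta$, with $C_2$ free of $\gamma$, $\sigma$, and the kernel.

\smallskip\noindent
\underline{Step 2.} We find a positive definite quadratic form $Q$ such that, for every switch, the numbers $Q_n=Q(A_n,W_n)$ almost surely have the following properties.
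\begin{itemize}
\item[(a)] There are no arbitrarily large $n<n'$ with $Q_n\ge2$, $Q_{n'}\le1$, and $\chi_i=0$ for $n<i\le n'$.
\item[(b)] If $\chi_n=1$ eventually, then $Q_n\ge2$ infinitely often.
\item[(c)] If $\chi_n=0$ eventually and $\hth_n$ converges, then $Q_n\le1$ eventually.
\end{itemize}
\underline{Step 3.} We deduce the theorem by a suitable choice of the switch.

\medskip\noindent
\underline{Ad Step 1.}
Let $1+\delta_n$ be the second component of $\hth_n$. Let $\pi=\xi_n(U_2)=\frac12+O(\eta)$, and let $v_n$ be the mean of $X_i-1$ over those $i\le n$ with $X_i\in U_2$. Put
\[
\rho=\alpha+\limsup_{n:\,X_n\in U_2}|X_n-1| .
\]
Then $\rho\le\eta$ and $\delta_n=O(\alpha)$. Since $d(\cdot,\xi^*,\tb)$ has negative slope at $0$, the maximum in $s_{n,1}$ is eventually attained only at $0$. So all but finitely many design points equal $0$ or lie within $\rho$ of $1$. The exceptions contribute $O(1/n)$ to what follows and may be ignored.

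In terms of $t=\vartheta_2x-1$, the vector $f_\theta(x)$ is the image, under a nonsingular matrix depending only on $\theta$, of
\[
g(t)=\bigl(-t\ee^{-1-t},\ (1+t)\ee^{-t}\bigr)^\T .
\]
So $d$ may be computed from $g$, and it does not depend on $\vartheta_1$. We have $g(-1)=(1,0)^\T$ and $g(t)=(-t/\ee+O(t^2),\,1-t^2/2+O(t^3))^\T$. Let $\vartheta_2=1+O(\rho)$, and let $t_1$ and $t_2$ be the mean and the mean square of $\vartheta_2X_i-1$ over the points in $U_2$. Inverting the $2\times2$ information matrix gives, for $x$ near $1$,
\begin{align*}
d(0,\xi_n,\theta)&=\frac1{1-\pi}-\frac{\pi\,(t_2-t_1^2)}{\ee^2(1-\pi)^2}+\ldots,\\
d(x,\xi_n,\theta)&=\frac{1-t^2+t_2}{\pi}+\frac{(t-t_1)^2}{\ee^2(1-\pi)}+\ldots
\end{align*}
The omitted terms are Taylor remainders of third order, and their first derivatives with respect to $x$ and $\vartheta_2$ are $O(\rho^2+t^2)$.

At a maximizer $x$ over $U_2$, with $\theta=\hth_n$, we have $|t|\le\eta$ and the derivative in $x$ vanishes. This yields $t=(1-\kappa)t_1+O(\rho\eta)$. Since $t_1=\delta_n+v_n+O(\rho^2)$ and $x-1=t-\delta_n+O(\rho^2)$, we get
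\begin{equation}\label{next}
x-1=v_n-\kappa(\delta_n+v_n)+O(\rho\eta).
\end{equation}
Consequently $\rho\le(\kappa-1)\rho+O(\alpha)+O(\rho\eta)$, and so $\rho=O(\alpha)$. Next differentiate both expansions with respect to $\vartheta_2$, noting that $t$ and all $\vartheta_2X_i-1$ involved have derivative $1+O(\alpha)$. At $0$ the result is $O(\alpha^2)$. At the maximizer over $U_2$ it is
\[
2(t_1-t)/\pi+O(\alpha^2)=4\kappa(\delta_n+v_n)+O(\alpha\eta).
\]
The increments of $\delta_n$ and $v_n$ tend to zero. So the same expressions hold at all points $(x,\theta)$ which enter the matrix $G_n$ of Lemma \ref{incr}.

By (\ref{linear}) and $\rho=O(\alpha)$, we have $\sigma\delta_n=P_n+O(\eta)$ and $\sigma v_n=W_n+O(\eta)$, and $P_n$, $W_n$ are eventually bounded by a constant free of $\sigma$. Their increments are $O(H_n/n)$, so they are slow. We conclude that the first column of $G_n$ vanishes and that the second is $(0,\,4\kappa A_{n-1}/\sigma)^\T+O(\alpha\eta)$. As $\alpha\sigma$ is constant, (\ref{dtheta}) and (\ref{dD}) now give (\ref{rec}) with
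\[
B_n=\tfrac12\kappa A_{n-1}\,(-1,1)^\T a^\T .
\]
Condition (\ref{drift}) follows from (\ref{restore}), since $\tau=0$. So Lemma \ref{average} applies. Here $a^\T B_nw=\kappa(\ee^2-1)A_{n-1}=\ee^2A_{n-1}$. Together with $n(P_n-P_{n-1})=-P_{n-1}+a^\T u_n\sigma\nu_n$ this proves (\ref{P}). By (\ref{next}),
\[
n(W_n-W_{n-1})=-W_{n-1}+2u_{n,2}(W_{n-1}-\kappa A_{n-1})+O(\eta),
\]
and (\ref{W}) follows from $u_n\simeq w+r_n$ and (A3).

\medskip\noindent
\underline{Ad Step 2.}
For $\Psi_n=(A_n,W_n)^\T$, the linear part of (\ref{P}) and (\ref{W}) is $J\Psi_{n-1}$, where
\[
J=\begin{pmatrix}\lambda\ee^2-1-\kappa&1\\-\kappa&0\end{pmatrix}.
\]
The determinant is positive. So is the trace, because $\lambda_*=(1+\kappa)/\ee^2$. Both eigenvalues thus have positive real part, and there is a positive definite $\Pi$ with $J^\T\Pi+\Pi J=I$. Let $Q(\psi)=\psi^\T\Pi\psi$.

(a) By shortening the interval we may assume $1<Q_i<2$ for $n<i<n'$. For large $n$ also $Q_n\le3$. By convexity, $Q_i-Q_{i-1}\ge2\Psi_{i-1}^\T\Pi(\Psi_i-\Psi_{i-1})$. So (\ref{P}), (\ref{W}), and (A3) give
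\[
\sum_{i=n+1}^{n'}i(Q_i-Q_{i-1})\ge\sum_{i=n+1}^{n'}\bigl(\Psi_{i-1}^\T\Psi_{i-1}-C_3\omega-\eta\bigr)-o(n'),
\]
with $C_3$ free of $\gamma$, $\sigma$, and the kernel. If $\omega_0\le1$ is small and $\sigma$ is large, each summand on the right is at least some $c'>0$. The left side equals
\[
n'Q_{n'}-nQ_n-\sum_{i=n}^{n'-1}Q_i\le n'-2n-(n'-n)=-n .
\]
Thus $n+c'(n'-n)\le o(n')$, which is impossible for large $n$.

(b) Denote averages over the indices up to $n$ by a bar. Averaging (\ref{P}) gives
\[
P_n=\lambda\ee^2\overline{A}+\gamma(1-\ee)+\overline{R}+O(\eta).
\]
If $Q_n<2$ eventually, then for large $\sigma$ this bounds $\gamma(\ee-1)$ by a constant free of $\gamma$, $\sigma$, and the kernel. We choose $\gamma$ so large that this bound is violated.

(c) Since $\delta_n$ converges, $P_n$ eventually stays within $\eta$ of a constant. Averaging (\ref{W}) gives $W_n-\overline{W}=-\kappa\overline{A}+O(\eta)$, and hence $A_n=(1-\kappa)\overline{A}+O(\eta)$. As $|1-\kappa|<1$, it follows that $A_n=O(\eta)$. Averaging (\ref{P}) now gives $|P_n|\le C_2\omega+\eta$ eventually. This proves (c) for small $\omega_0$ and large $\sigma$.

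\medskip\noindent
\underline{Ad Step 3.}
Suppose that $\hth_n$ converges almost surely in the original experiment. Define a switch as follows. After stage $n_{\rm st}$ keep it on until $Q_n\ge2$, then off until $Q_n\le1$, then on again, and so forth. By (b), almost surely every on-phase ends.

Fix $N$. On the event that $\chi_n=0$ for all $n>N$, the experiment coincides with the one using the switch $\chi_n1(n\le N)$. The latter is the original experiment driven by a Gaussian sequence in which finitely many terms have been shifted predictably. The law of that sequence is absolutely continuous with respect to the law of $(\eps_n)$. Hence $\hth_n$ converges almost surely on the event. By (c) the switch would be turned on again, so the event is null.

Thus, almost surely, there are infinitely many completed off-phases. This contradicts (a).
\end{proof}

The preceding counterexamples use kernels of small roughness and hence of large order. The last result needs only order one, and it puts no restriction on the noise level or the size of the coefficient.

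\begin{theorem}\label{lagone}
Let $\mu(x,\theta)=\vartheta_1+\vartheta_2x-\frac12\vartheta_1^2x^2$, $\X=[-1,1]$, and $\Theta=[\frac13,\frac23]\times[-1,1]$. Then (SI) holds. If the algorithm has delay $0$ and $e_n=\sigma\eps_n+b\,\eps_{n-1}$ with $\sigma>0$ and $b\ne0$, then
\[
\mathbb{P}\bigl(\hth_n\to\tb\bigr)=0\quad\mbox{for every }\tb\in{\rm int}(\Theta).
\]
\end{theorem}

\begin{proof}
We have $f_\theta(x)=(1-\vartheta_1x^2,\,x)^\T$ and
\[
\det[f_\theta(x),f_\theta(x')]=(x'-x)(1+\vartheta_1xx')\ne0\quad\mbox{for }x\ne x' .
\]
Since $\mu(x,\theta)-\mu(x,\theta')=f_{(\theta+\theta')/2}^\T(x)(\theta-\theta')$, condition (SI) follows.

Put $r=1-\overline{\vartheta}_1$ and $\pi=1/(2-2r^2)<1$. Let $\xi^*$ have weights $1-\pi,\pi/2,\pi/2$ at the points $0,-1,1$. Then $M_*={\rm diag}(\frac12,\pi)$. The variance function is strictly convex in $x^2$ and equals $2$ at $x^2=0$ and $x^2=1$. So (R) holds. The first row of $L$ is $(2,2r,2r)$. The first column of $G$ is $8r(\pi,\pi-1,\pi-1)^\T$, and the second vanishes. In particular, $GLu_n$ eventually depends on $u_n$ only through $I_n=u_{n,1}$.

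We argue on the event $\{\hth_n\to\tb\}$, discarding null sets. The first normal equation gives $e_n(1-\overline{\vartheta}_1X_n^2)\simeq0$. Since $e_n\simeq0$, also $e_nX_n^2\simeq0$. Thus (\ref{hyp}) holds for every $\alpha>0$, and in Lemmas \ref{design} and \ref{incr} we may replace $\eta$ by a null sequence. With $H_n=1+|\eps_n|+|\eps_{n-1}|$ this gives
\begin{equation}\label{rec1}
D_n-D_{n-1}=w-u_n+K^{-1}GLu_ne_n+o(H_n).
\end{equation}
It also gives $X_n^2-(1-I_n)\to0$, so that $I_ne_n\simeq0$. Since $I_n\eps_n\simeq0$ and $b\ne0$, we conclude that
\begin{equation}\label{zero}
I_{n+1}\eps_n\simeq0 .
\end{equation}

Let $\Lambda_n=s_{n,1}-\max(s_{n,2},s_{n,3})$. Eventually $I_{n+1}=1$ if $\Lambda_n>0$, and $I_{n+1}=0$ if $\Lambda_n<0$. Rows 2 and 3 of $G$ agree. So (\ref{rec1}) shows that $\Lambda_n-\Lambda_{n-1}=O(H_n)$ and
\[
\Lambda_n=8r\sigma(Lu_n)_1\,(\eps_n-t_n)+o(H_n)
\]
with a predictable $t_n$, where eventually $(Lu_n)_1\ge2r$. For each $h>0$, the martingale strong law shows that $\{n:|\eps_n-t_n|\le h\}$ has upper density at most $h$. The density of $\{n:H_n>h\}$ tends to zero as $h\to\infty$. Hence $I_{n+1}=1(\eps_n>t_n)$ outside a set of density zero. Let $\phi$ be the standard normal density. By (\ref{zero}), the Cauchy--Schwarz inequality, and the martingale strong law,
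\[
0\simeq\eps_n1(\eps_n>t_n)\simeq\phi(t_n).
\]
Therefore $|t_n|\to\infty$ along a set of density one. The same is then true of $|\Lambda_n|$ and of $\|D_n\|$, and $I_{n+1}=I_n$ on a set of density one.

Consider the bounded predictable sequence $\zeta_n=D_{n-1}^\T GLu_n/\|D_{n-1}\|$. By what was just shown, $\zeta_n-\zeta_{n-1}\to0$ along a set of density one. As $\zeta_{n-1}$ is $\F_{n-2}$-measurable, (A2) gives $\zeta_ne_n\simeq\zeta_{n-1}e_n\simeq0$. From (\ref{restore}), (\ref{norm}), and (\ref{rec1}) we get
\[
\|D_n\|-\|D_{n-1}\|\le-c+\zeta_ne_n+o(H_n)+CH_n^2\min\bigl(1,\|D_{n-1}\|^{-1}\bigr)\lesssim-c .
\]
So $\|D_n\|\le-cn+o(n)$, which is impossible.
\end{proof}

\noindent
\underline{Remark.} Theorem \ref{cycle} asserts positive probability only, and it requires large $\sigma$. Whether the estimators in that model are consistent for $0<\lambda\le\lambda_*\overline{\vartheta}_1^{\,2}$ is not decided here.

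\end{document}
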